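# Polynomial-time Gray-box Learning of Serial Compositions Needs as Many Equivalence Queries as Black-box Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the serial composition of a known Mealy machine $A$ with $m$ states and an unknown Mealy machine $B$ with $n$ states. Abel and Reineke showed that $n$ equivalence queries suffice to learn it, using an algorithm that solves NP-hard problems. We ask how much of the saving over black-box learning survives in polynomial time.

We show that, in the worst case, only a constant factor does. If local pseudorandom generators with polynomial stretch exist, then every polynomial-time learner that is given $A$ needs $\Omega(q/\log q)$ equivalence queries on compositions with at most $q$ states. A black-box learner achieves this bound. The result holds for binary alphabets, for $m$ up to any fixed polynomial in $n$, and with $q\ge mn^{1-\varepsilon}$. We also determine the worst case in terms of $m$ and $n$ alone, up to a constant factor for wide interfaces and up to a logarithmic factor for binary ones.

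## 1 Introduction

Active learning builds a model of a system from output queries and equivalence queries. An output query is a single experiment, whereas an equivalence query usually stands for a whole testing campaign. When part of a system is already documented, one would therefore like to use this knowledge to save equivalence queries.

Abel and Reineke [1] studied this for the serial composition $C$ of a known Mealy machine $A$ and an unknown Mealy machine $B$. Angluin's $L^*$ algorithm [2], applied to $C$, runs in polynomial time but may ask up to $|A|\cdot|B|$ equivalence queries. The algorithm of Abel and Reineke asks at most $|B|$, but it repeatedly calls a SAT solver. They leave the computational complexity of the problem open.

Their algorithm delivers two things: a model of minimum size, and a number of equivalence queries that does not depend on $A$. The first is NP-hard even if $B$ is given [17]. This says nothing about the second, and many users would accept a larger model in return for fewer testing campaigns. We therefore ask:

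*If the size of the learned model does not matter, how many equivalence queries can a polynomial-time learner save by knowing $A$?*

In this paper, we answer this question under standard cryptographic assumptions. Let $m$ and $n$ bound the numbers of states of $A$ and $B$.

- Unless DFAs can be learned from random examples, no polynomial-time learner gets by with $m^{1-\varepsilon}\,\mathrm{poly}(n)$ equivalence queries (Theorem 1).
- If local pseudorandom generators exist, knowing $A$ saves at most a constant factor over black-box learning in the worst case, even for binary alphabets (Theorem 2(a)).
- Under the same assumption, and for $\log^3 n\le m\le\mathrm{poly}(n)$, the optimal number of equivalence queries is $\Theta(mn/\log(mn))$ if $A$ and $B$ communicate through $n^\varepsilon$ symbols. With two symbols it is still $\Omega(mn/\log^2(mn))$ (Theorem 2(b),(c)).

The bounds for binary alphabets also hold if the second machine is known and the first one is unknown (Theorem 3).

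## 2 Problem statement

We first fix our notation, and then describe the learners to which our bounds apply.

### 2.1 Basic notions

Logarithms are binary, and $[s]=\{0,\dots,s-1\}$. Mealy machines are deterministic and complete. For a machine $M$, we write $|M|$ for its number of states and $\|M\|$ for the number of states of the smallest equivalent machine. As in [1], $M(x)$ is the output sequence on input $x$, and $M_L(x)$ is its last symbol.

The *serial composition* of a *head* $A$ and a *tail* $B$ is the product machine $C$ with $C(x)=B(A(x))$. Thus $\|C\|\le|A|\cdot|B|$. The inputs of $A$ and the outputs of $B$ will always be bits. The *interface*, which is the output alphabet of $A$ and the input alphabet of $B$, is $[k]$ for some $k\ge2$.

### 2.2 Gray-box learning in polynomial time

**Definition 1 (Efficient Learner).** *A learner is a randomized algorithm that receives $A$ and a bound $n\ge|B|$, and returns a Mealy machine. An output query $x$ is answered with $C(x)$. An equivalence query is a Mealy machine $H$. The teacher either confirms that $H$ is equivalent to $C$, or returns a word $x$ with $H_L(x)\ne C_L(x)$.*

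*The learner is efficient if there is a constant $\gamma\ge1$ such that, at every moment, it has used at most $(|A|+n+k+\mu)^\gamma$ steps, where $\mu$ is the length of the longest counterexample so far.*

Hypotheses describe the whole system and may have any size. A learner that conjectures tails, as in [1], is a special case, since we can compose its conjectures with $A$.

**Definition 2 (Needing Queries).** *Let $\mathcal F$ be a family of tails with at most $n$ states. A learner needs $N$ equivalence queries on $(A,\mathcal F)$ if, for some $B\in\mathcal F$ and some teacher, the probability that it returns a machine equivalent to $C$ after fewer than $N$ equivalence queries is less than $1/2$.*

There are at most $(2n)^{kn}$ inequivalent tails with at most $n$ states. So the halving algorithm [19] identifies $C$ with $O(kn\log n)$ equivalence queries and no output queries at all. A lower bound that grows with $|A|$ beyond this point must therefore exploit the bound on the running time.

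## 3 Preliminaries

### 3.1 The black-box bound

Balcázar et al. [5] and Bshouty et al. [6] showed that $L^*$ can be improved by a logarithmic factor. We include a short proof for Mealy machines.

**Proposition 1.** *There is an efficient learner that ignores $A$ and asks $O(q/\log q)$ equivalence queries whenever $\|C\|\le q$ and $q\ge2$.*

*Proof.* Given a minimal machine $H$ and a number $t$, the W-method [8, 24] builds a test suite in time $\mathrm{poly}(|H|,2^t)$. Every machine with at most $|H|+t$ states that agrees with $H$ on this suite is equivalent to $H$.

Run $L^*$ for Mealy machines [22]. It proposes at most $\|C\|$ hypotheses, each with at most $\|C\|$ states. Minimize each hypothesis $H$, compare it with all earlier answers, and run its suite for $t=\lceil\log|H|\rceil$. Pass any discrepancy to $L^*$ as a counterexample, and ask an equivalence query only if there is none.

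Let $H$ and $H'$ be consecutive equivalence queries. Then $H'$ agrees with $H$ on the suite of $H$, but differs from $H$ on its counterexample. Hence $|H'|>|H|+\log|H|$. So at most $\sqrt q$ queries have fewer than $\sqrt q$ states, and there are at most $1+2q/\log q$ others. ∎

### 3.2 Assumptions

**Assumption 1 (DFAs are hard to predict).** *No polynomial-time algorithm PAC-learns DFAs from random examples in $\{0,1\}^\lambda$ under arbitrary distributions, even if it may return any circuit. Here the time is polynomial in $\lambda$, the number of states, and the inverse error and confidence parameters.*

Kearns and Valiant [15] proved that this follows from the hardness of inverting RSA, or of factoring Blum integers.

**Assumption 2 (Local generators).** *There are constants $\tau>0$ and $d$, and functions $G_s:\{0,1\}^s\to\{0,1\}^{\lceil s^{1+\tau}\rceil}$, such that each output bit depends on at most $d$ input bits, and circuits of polynomial size distinguish the output on a uniform seed from a uniform string only with advantage $s^{-\omega(1)}$.*

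This is the usual assumption of a pseudorandom generator in $\mathrm{NC}^0$ with polynomial stretch [13, 14]; see [4, 11] for candidates. Composing the generator with itself a constant number of times gives any polynomial output length, with a larger constant $d$.

## 4 Approach

We make the composition behave like a large collection of combination locks with pseudorandom keys. Output queries are then of no help to an efficient learner, and the teacher can answer each equivalence query by giving away a single key. The number of locks is thus a lower bound on the number of equivalence queries.

This section makes that argument precise and derives a first bound. The main difficulty is to fit enough locks into two small machines, which we do in Section 5.

### 4.1 Lock families

**Definition 3 (Lock Family).** *A lock family with $N$ locks and key length $r$ is given by a partial function*
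$$\mathrm{att}:\{0,1\}^+\rightharpoonup\{1,\dots,N\}\times\{0,1\}^r$$
*with finite domain. If $\mathrm{att}(x)=(i,v)$, then $x$ attempts lock $i$ with guess $v$. For keys $Z=(z_1,\dots,z_N)$, the word $x$ opens lock $i$ if $\mathrm{att}(x)=(i,z_i)$. The machine $C^Z$ is defined by $C^Z_L(x)=1$ iff $x$ opens a lock.*

*The family has length $m$ if for every $(i,v)$ there is a word $x[i,v]$ of length at most $m$ with $\mathrm{att}(x[i,v])=(i,v)$.*

In all our families, $\mathrm{att}$ and $x[i,v]$ just read and write bits at prescribed positions, so they are computable in polynomial time.

Fix an efficient learner, a head $A$ with $|A|\le m$, a bound $n$, and a lock family of length $m$. Let
$$T=(2m+n+k)^\gamma .$$
Algorithm 1 turns the learner into a statistical test for $Z$. It runs in time $\mathrm{poly}(T,N,2^r)$.

**Algorithm 1: Test for a sequence of keys**

```
Input: keys z_1, ..., z_N
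e ← 0                                   // locks 1, ..., e are revealed
run the learner on (A, n) for at most T steps:
    on an output query x:
        for each prefix x' of x with att(x') = (i, v) and i > e do
            if v = z_i then accept                                // (*)
        answer 1 at the prefixes that open a lock i ≤ e, and 0 elsewhere
    on a hypothesis H (equivalence query or final result):
        e ← e + 1
        v ← the first guess with H_L(x[e,v]) = 1, or ⊥ if there is none
        if v = z_e then accept                                    // (*)
        if H is the final result or e = N then reject
        if v ≠ ⊥ then answer x[e,v] else answer x[e,z_e]
reject
```

**Lemma 1.** *Let $2^r\ge4T^2$.*

*(a) Suppose that $C^Z$ is equivalent to the composition of $A$ with a tail in $\mathcal F$, and that the learner does not need $N$ equivalence queries on $(A,\mathcal F)$. Then the test accepts $Z$ with probability at least $1/2$.*

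*(b) The test accepts a uniformly random $Z$ with probability at most $1/4$.*

*Proof.* (a) Every answer that the test gives is correct for $C^Z$. An output query is answered only if no prefix opens an unrevealed lock. For an equivalence query there are two cases:

- If $v\notin\{\bot,z_e\}$, then $H$ outputs 1 on $x[e,v]$ and $C^Z$ outputs 0.
- If $v=\bot$, then $H$ outputs 0 on $x[e,z_e]$ and $C^Z$ outputs 1.

So these are the answers of a teacher, which we extend by arbitrary correct answers once the test has stopped. The counterexamples given by the test have length at most $m$, so the learner does not run out of time.

With probability at least $1/2$, the learner returns a correct machine $H$ to this teacher after at most $N-1$ equivalence queries. In such a run, the test either accepts early or processes $H$ with $e\le N$. In the latter case $v=z_e$, because $H$ is correct, and the test accepts.

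(b) Consider the run in which the comparisons $(*)$ are made but never stop the test. There are at most $T$ queries and results, each of length at most $T$. So there are at most $T^2$ comparisons.

All comparisons with $z_i$ happen before any of $z_i,\dots,z_N$ is used in an answer. Hence the event "the $j$-th comparison is between $v$ and $z_i$" depends only on $z_1,\dots,z_{i-1}$ and the learner's coins. Summing over $(i,v)$, the $j$-th comparison succeeds with probability at most $2^{-r}$. The test accepts only if some comparison in this run succeeds, which has probability at most $T^22^{-r}\le1/4$. ∎

The test does nothing with $H$ except evaluate it. Our bounds therefore also hold for any other kind of hypothesis that can be evaluated in polynomial time.

### 4.2 Processors and programs

We describe tails as processors and heads as programs.

**Definition 4 (Processor).** *A processor has a finite set of configurations, one of which is initial, and at most $2^\beta$ operations with opcodes in $\{0,1\}^\beta$. An operation takes an argument in $[k]$, updates the configuration, and emits a bit. The opcode $0^\beta$ changes nothing and emits 0.*

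As a Mealy machine, a processor reads each instruction as $\beta$ opcode letters followed by one argument letter. Nonzero opcode letters count as 1, and unused opcodes act like $0^\beta$. It outputs the emitted bit on the argument letter and 0 elsewhere. This takes fewer than $2^{\beta+1}$ states per configuration.

**Definition 5 (Program).** *A program is a finite sequence of instructions in which some arguments are replaced by "?". Its head outputs the letters of the program in order, copying its current input bit in place of each "?". Afterwards it outputs 0 forever.*

The head has one state per letter and one final state. All our processors have a *flag*, initially 1, and an operation `report` that emits the flag and then sets it to 1. All other operations emit 0. Omitted arguments are 0 and are ignored.

### 4.3 The dependence on the known machine

**Theorem 1.** *Suppose Assumption 1 holds, and let $0<\varepsilon<1$ and $c>0$. No efficient learner succeeds with probability at least $1/2$ using at most $|A|^{1-\varepsilon}n^c$ equivalence queries, for all compositions with binary interface and all teachers.*

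*Proof.* Suppose such a learner exists, and let $D$ be a DFA with at most $q$ states. Consider the processor whose configuration is a state of $D$ and the flag. Besides `report`, it has two operations:

- `step`$(a)$ feeds $a$ to $D$.
- `test`$(a)$ clears the flag if $a$ differs from the acceptance bit of the current state, and then resets $D$.

With $\beta=2$, this tail has at most $n=16q$ states.

Given words $\xi_1,\dots,\xi_{Nr}\in\{0,1\}^\lambda$, the program feeds each word to $D$ and follows it by `test`(?). After every $r$-th word it executes `report`. Its head has at most $m=10Nr\lambda$ states and does not depend on $D$.

Let $\mathrm{att}(x)=(i,v)$ if $x$ ends with the $i$-th `report` and has the bits $v$ at the preceding $r$ tests. Then the composition is equivalent to $C^Z$, where $Z$ lists the labels that $D$ gives to $\xi_1,\dots,\xi_{Nr}$.

Put $N=(2q\lambda)^\kappa$ and $r=\lceil5\gamma\log N\rceil$. If the integer constant $\kappa$ is large enough, then $m^{1-\varepsilon}n^c<N$ and $2m+n+2\le N^2$. The latter gives $4T^2\le2^r$. By Lemma 1, for every choice of the words, the test accepts the true labels with probability at least $1/2$, and random labels with probability at most $1/4$.

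We now apply Yao's next-bit argument [25], as in [23]. Let $p_j$ be the acceptance probability when the words are drawn from the example distribution, the first $j$ labels are true, and the others are random.

To predict the label of a fresh word $\xi$, choose $j\in\{1,\dots,Nr\}$ uniformly, set $\xi_j=\xi$, and draw the other words as examples. Run the test with true labels before position $j$ and random labels from position $j$ on. Predict the $j$-th label if the test accepts, and its complement otherwise. For fixed $j$, this is correct with probability $\frac12+p_j-p_{j-1}$. On average, it is correct with probability at least $\frac12+\frac1{4Nr}$.

Fixing all random choices except $\xi$ gives a circuit. With probability at least $\frac1{4Nr}$, its advantage is at least $\frac1{8Nr}$. Drawing polynomially many such circuits and choosing the best on fresh examples yields a weak learner for DFAs under every distribution. By Schapire's theorem [21], weak learning with inverse-polynomial advantage implies PAC learning. This contradicts Assumption 1. ∎

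## 5 Construction

The proof of Theorem 1 wastes polynomial factors in both machines. The head spends $\Theta(\lambda)$ states on each key bit. The states of the tail serve as working memory and do not multiply the number of locks.

To match Proposition 1, we let the input select one of many *threads*, each with its own keys. The name of the thread takes up almost all of the tail's memory. The computation therefore runs in the registers that hold this name, and restores them afterwards. This idea is borrowed from catalytic computation [7].

Fix an integer $c\ge1$ and put $h=8c$. Let $n$ be large, let $\log^3n\le m\le n^c$, and let $k$ be a power of two with $2\le k\le n^{1/8}$. Define
$$\ell=\Big\lfloor\frac{\log n}{4\log k}\Big\rfloor,\qquad Y=[k]^\ell,\qquad s=\lfloor n^{1/(4h)}\rfloor .$$
Then $n^{1/8}\le|Y|\le n^{1/4}$ and $|Y|^h\ge m$. Moreover $n\le s^{8h}$, so $s|Y|\le s^{2h+1}$. We write $\oplus$ for bitwise addition on $[k]$ and on $Y$.

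By Assumption 2, there is a pseudorandom generator
$$G:\{0,1\}^s\to\{0,1\}^{s|Y|}$$
whose locality $d$ depends only on $c$. By adding dummy inputs, we assume that each output reads exactly $d$ positions. Let $b$ be the largest power of two with $b\le s/(2d^2)$.

### 5.1 Making the generator reversible

The tail must be able to go from the index of an output bit to the index of a seed bit, and back. Many outputs may read the same seed bit, so we first arrange the outputs in suitable blocks.

**Lemma 2.** *There are a map $\iota:[2s]\to[s]$, permutations $\pi_{y,1},\dots,\pi_{y,d}$ of $[2s]$, and predicates $P_{y,u}$, for $y\in Y$ and $u\in[b]$, such that the bits*
$$G^y(x)[u]=P_{y,u}\big(x[\iota(\pi_{y,1}(u))],\dots,x[\iota(\pi_{y,d}(u))]\big)$$
*are the bits of $G(x)$ at $b|Y|$ distinct output positions.*

*Proof.* Each output has $d$ wires to seed positions, so there are $ds|Y|$ wires. For each seed position, split its wires into bundles of size $d|Y|$ and at most one smaller bundle. There are at most $s$ full bundles and at most $s$ smaller ones. Number the bundles by elements of $[2s]$. Let $\iota$ map each bundle to its seed position, and unused numbers to 0.

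Two outputs *clash* if they have wires in a common bundle. An output clashes with at most $d^2|Y|$ outputs.

Fill the blocks $y\in Y$ one after another with $b$ outputs each. Always choose an unused output that clashes with no output of the current block. Fewer than $b|Y|+bd^2|Y|\le s|Y|$ outputs are excluded, so this is always possible.

Let $P_{y,u}$ be the predicate of the $u$-th output of block $y$, and let $\pi_{y,j}(u)$ be the bundle of its $j$-th wire. Outputs in a block do not clash, so $\pi_{y,j}$ is injective on $[b]$. Extend it to a permutation of $[2s]$. ∎

### 5.2 Generating the keys

A block index has at most $\frac14\log n$ bits, but we need up to $m$ different blocks. We obtain them by applying $G$ along each axis of an $h$-dimensional array.

Let $w\ge1$ be a *word width*. We apply $G^y$ and $P_{y,u}$ to $w$-bit words by treating each of the $w$ bit positions separately. For an array $X:[s]^h\to\{0,1\}^w$ and $y_1,\dots,y_i\in Y$, define the *level-$i$ array*
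$$X^{y_1,\dots,y_i}:[b]^i\times[s]^{h-i}\to\{0,1\}^w$$
by applying $G^{y_i}$ to every line of $X^{y_1,\dots,y_{i-1}}$ in direction $i$. The level-0 array is $X$.

The set of threads is
$$\Theta=[S_0]\times Y\times[b]^h,$$
where $S_0$ is a power of two chosen below. Write $S=|\Theta|=2^\sigma$, and identify threads with strings in $\{0,1\}^\sigma$.

The *seed* consists of independent uniform arrays $X_{p,y}:[s]^h\to\{0,1\}^w$, one for each $(p,y)\in[S_0]\times Y$. For a thread $\theta=(p,y,u_1,\dots,u_h)$ and $t=(t_1,\dots,t_h)\in Y^h$, let
$$W(\theta,t)=X_{p,y}^{\,y\oplus t_1,\dots,y\oplus t_h}[u_1,\dots,u_h].$$

**Lemma 3.** *For every choice of the parameters with $S\le n$ and $w\le\log n$, circuits of size $\mathrm{poly}(n)$ distinguish the table of all words $W(\theta,t)$ from a uniform table only with advantage $n^{-\omega(1)}$.*

*Proof.* For fixed $(p,y)$, the map $t\mapsto(y\oplus t_1,\dots,y\oplus t_h)$ is a bijection of $Y^h$. So the table lists each entry of each level-$h$ array exactly once.

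In hybrid $i$, choose all level-$i$ arrays independently and uniformly, and compute the higher levels from them. Hybrid 0 gives the real table, and hybrid $h$ gives a uniform one.

In hybrid $i-1$, each bit position of each line in direction $i$ of a level-$(i-1)$ array is an independent uniform string $x\in\{0,1\}^s$. It contributes the bits $(G^{y'}(x))_{y'\in Y}$ to level $i$. By Lemma 2, these are distinct output bits of $G(x)$. Replacing them by uniform bits, one string $x$ at a time, leads to hybrid $i$.

There are $\mathrm{poly}(n)$ replacements in total, and the rest of each hybrid can be sampled by a circuit of size $\mathrm{poly}(n)$. Since $n\le s^{8h}$, an advantage of $1/\mathrm{poly}(n)$ for infinitely many $n$ would contradict the pseudorandomness of $G$. ∎

### 5.3 The tail

A configuration of the processor consists of

- registers $p\in[S_0]$, $y\in Y$, and $u_1,\dots,u_h\in[2s]$, all initially zero,
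- a stack of at most $hd$ words of $w$ bits, initially empty,
- the flag.

Besides `report`, it has the following operations, for $1\le i\le h$ and $1\le j\le d$. An operation that is not applicable does nothing.

| Operation | Effect |
|---|---|
| `select`$(a)$ | If the registers hold a thread, drop its first bit and append the bit $a$. |
| `shift`$(a)$ | Replace $y=(y^1,\dots,y^\ell)$ by $(y^2,\dots,y^\ell,y^1\oplus a)$. |
| `move`$_{i,j}$ | Replace $u_i$ by $\pi_{y,j}(u_i)$. |
| `back`$_{i,j}$ | Replace $u_i$ by $\pi_{y,j}^{-1}(u_i)$. |
| `load` | Push $X_{p,y}[\iota(u_1),\dots,\iota(u_h)]$. |
| `gate`$_i$ | Replace the top $d$ words, taken in the order they were pushed, by their image under $P_{y,u_i}$. |
| `test`$(a)$ | Clear the flag if $a$ differs from the first bit of the top word. Rotate that word left by one bit. |
| `pop` | Remove the top word. |

Let $\mathcal F$ be the family of these tails, one for each seed. The number of operations depends only on $c$, and hence so does $\beta$.

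Since $2s\le8d^2b$, there are at most $(8d^2)^hS\cdot2^{hdw+2}$ configurations. Thus there is a constant $K\ge1$, depending only on $c$, such that every tail has at most $S\cdot2^{Kw}$ states.

We require $w\le(\log n)/(4K)$, and let $S$ be the power of two with
$$\tfrac12\,n\,2^{-Kw}<S\le n\,2^{-Kw}.\tag{1}$$
Then every tail has at most $n$ states. Moreover $S\ge\sqrt n\ge|Y|b^h$, so $S_0=S/(|Y|b^h)$ is a positive integer and a power of two.

### 5.4 The head

For $a=(a^1,\dots,a^\ell)\in Y$, the sequence `shift`$(a^1)$, …, `shift`$(a^\ell)$ replaces $y$ by $y\oplus a$. We write `op @ a` for this sequence, followed by `op`, followed by the same sequence again. It executes `op` with $y\oplus a$ in place of $y$ and then restores $y$.

The head is the program obtained by unrolling Algorithm 2. Here $r$ is a multiple of $w$, and $R$ is the number of *rounds*. The program does not depend on the seed.

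**Algorithm 2: Program of the head**

```
macro Eval(i, t):
    if i = 0 then load
    else
        for j ← 1 to d do
            move_{i,j} @ t_i
            Eval(i-1, t)
            back_{i,j} @ t_i
        gate_i @ t_i

repeat σ times: select(?)                  // the input chooses a thread
repeat R times:                            // one lock per thread and round
    repeat r/w times:
        t ← the next unused element of Y^h
        Eval(h, t)
        repeat w times: test(?)
        pop
    report
```

**Lemma 4.** *Suppose that $u_1,\dots,u_i\in[b]$, and that the stack has room for $1+i(d-1)$ more words. Then* `Eval`$(i,t)$ *pushes the word*
$$X_{p,y}^{\,y\oplus t_1,\dots,y\oplus t_i}[u_1,\dots,u_i,\iota(u_{i+1}),\dots,\iota(u_h)]$$
*and has no other net effect.*

*Proof.* For $i=0$, this is the definition of `load`. Let $i>0$ and $y'=y\oplus t_i$. Let $x$ be the line
$$X_{p,y}^{\,y\oplus t_1,\dots,y\oplus t_{i-1}}[u_1,\dots,u_{i-1},\ \cdot\ ,\iota(u_{i+1}),\dots,\iota(u_h)].$$

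In iteration $j$, the register $u_i$ is first set to $\pi_{y',j}(u_i)$. The registers $u_1,\dots,u_{i-1}$ still lie in $[b]$, and at most $d-1$ words have been pushed. By induction, the recursive call pushes $x[\iota(\pi_{y',j}(u_i))]$. Then $u_i$ is restored.

Finally, the gate applies $P_{y',u_i}$ to these $d$ words. The result is $G^{y'}(x)[u_i]$, which is the claimed entry. ∎

Now fix an efficient learner, and let $T$ be as in Section 4.1. Let $r$ be the least multiple of $w$ with $2^r\ge4T^2$. Then $r=O(\log n)$. Let $R$ be the largest number of rounds for which the head $A$ has at most $m$ states. Since $|Y|^h\ge m$, the program does not run out of values $t$.

From here on, hidden constants may depend on $c$ and $\gamma$, but not on $m$, $k$, or $w$.

**Lemma 5.** *There is a lock family of length $m$ with key length $r$ and*
$$N=SR=\Omega\!\left(\frac{mS}{(1+\ell/w)\log n}\right)\tag{2}$$
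*locks such that, for every seed, the composition $C$ is equivalent to $C^Z$. The keys in $Z$ are concatenations of words $W(\theta,t)$, and no pair $(\theta,t)$ is used twice. Moreover, $\|C\|\le3mS$.*

*Proof.* The locks are the pairs of a thread and a round. A word makes an attempt iff it ends with the last letter of a `report`. It attempts the lock given by its $\sigma$ selection bits and by that round. Its guess consists of its $r$ bits at the tests of that round.

After the selection, the registers hold the chosen thread $\theta$. By Lemma 4, `Eval`$(h,t)$ pushes $W(\theta,t)$ and preserves $\theta$. So `report` emits 1 iff the guess is the concatenation of the words $W(\theta,t)$ for the values $t$ of this round.

Since $h$ and $d$ are constants, `Eval`$(h,t)$ has $O(\ell)$ letters. A round therefore has
$$O\big((r/w)(\ell+w)\big)=O\big((1+\ell/w)\log n\big)$$
letters, which is $O(\log^2n)$. The selection has $O(\log n)$ letters. As $m\ge\log^3n$, this gives (2).

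At a given position of the program, the state of the tail is determined by the selection bits read so far and by the flag. So each position contributes at most $2S$ reachable states to $C$. The final state of the head contributes at most $2S(\beta+1)$. In total, $\|C\|\le2S(m+\beta)\le3mS$. ∎

## 6 Lower bounds

### 6.1 Known head

**Theorem 2.** *Suppose Assumption 2 holds. Fix an efficient learner, an integer $c\ge1$, and $0<\varepsilon\le1/8$. There is an $\alpha>0$ such that, for all sufficiently large $n$ and all $m$ with $\log^3n\le m\le n^c$, each of the following holds for some head with at most $m$ states and some family of tails with at most $n$ states.*

*(a) The interface is binary. For some $q\ge mn^{1-\varepsilon}$, all compositions satisfy $\|C\|\le q$, and the learner needs $\alpha\,q/\log q$ equivalence queries.*

*(b) The interface has at most $n^\varepsilon$ symbols, and the learner needs $\alpha\,mn/\log(mn)$ equivalence queries.*

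*(c) The interface is binary, and the learner needs $\alpha\,mn/\log^2(mn)$ equivalence queries.*

*Proof.* We first show that, for all sufficiently large $n$ and all admissible $m,k,w$, the learner needs $N$ equivalence queries on the pair $(A,\mathcal F)$ of Section 5.

Suppose this fails for infinitely many $n$, and fix offending values $m,k,w$ for each of them. By Lemmas 1 and 5, the test accepts the keys generated from any seed with probability at least $1/2$. It accepts uniform keys with probability at most $1/4$.

The numbers $T$, $N$, and $2^r$ are bounded by a fixed polynomial in $n$, and neither $A$ nor $\mathrm{att}$ depends on the seed. After fixing its coins, the test is thus a circuit of size $\mathrm{poly}(n)$ that distinguishes the table $W$ from a uniform table with advantage at least $1/4$. This contradicts Lemma 3.

It remains to choose $k$ and $w$ in (1) and (2).

(a) Take $k=2$, $w=\lfloor\varepsilon(\log n)/K\rfloor$, and $q=3mS$. Then $q\ge mn^{1-\varepsilon}$ and $\ell/w=O(1/\varepsilon)$. Hence $N=\Omega(\varepsilon q/\log q)$.

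(b) Take $w=1$, and let $k$ be the largest power of two that is at most $n^\varepsilon$. Then $S=\Theta(n)$ and $\ell=O(1/\varepsilon)$. Hence $N=\Omega(\varepsilon mn/\log n)$.

(c) Take $k=2$ and $w=1$. Then $S=\Theta(n)$ and $\ell\le\log n$. Hence $N=\Omega(mn/\log^2n)$. ∎

By Proposition 1, a learner that never looks at $A$ matches (a) and (b) up to a constant factor. The constant $\alpha$ has to depend on the learner, because using $t=\lceil\kappa\log|H|\rceil$ in that proof saves another factor of order $\kappa$ in polynomial time.

### 6.2 Known tail

Definitions 1 and 2 apply equally when the learner is given the tail and a bound $n$ on the size of the head.

**Theorem 3.** *Theorem 1 and parts (a) and (c) of Theorem 2 remain true when the tail is the known machine and the head is the unknown one.*

*Proof.* These constructions use $k=2$. Let the processor be the head, so that it reads its instructions from the external input. Change its outputs so that it echoes every letter, except that it emits the flag on the argument of a `report`.

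The known tail steps through the program as follows.

- On the argument of a `report`, it outputs the letter it receives. Elsewhere it outputs 0.
- At every other position that is not a "?", it compares the received letter with the program. On a mismatch it jumps to its final state, where it outputs 0 forever.

The sizes of the known and of the unknown machine are unchanged. The first deviation of an input from the program at a compared position is echoed, and is therefore detected. On inputs without a deviation, the composition behaves as before.

Hence it is equivalent to $C^Z$ for the same keys, with $\mathrm{att}$ restricted to words without a deviation. Every attempt can still be made by such a word. All product states in which the tail is in its final state are equivalent, so the bound on $\|C\|$ in Lemma 5 persists. The proof of Lemma 1 does not use the position of the known machine, so the remaining arguments apply unchanged. ∎

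## 7 Related work

The gray-box problem and the upper bound of $|B|$ equivalence queries are due to Abel and Reineke [1]. Larrauri and Bloem [17] proved that it is NP-complete to decide whether a given tail can be replaced by one with a given number of states. That result concerns the size of the model. In our setting the size is unrestricted, and the learning problem itself is solvable in polynomial time. We know of no earlier lower bound for this problem that exceeds the description length of the unknown machine.

Laumen et al. [18] learn minimal separating automata with an SMT solver, and name the trade-off between query and time complexity as a topic for further study. Kruger et al. [16] exploit a known regular language that describes which inputs cause errors. They report large savings on benchmarks, as does [1]. Our worst-case bounds are compatible with these findings.

Balcázar et al. [5] and Bshouty et al. [6] studied how far membership queries can replace equivalence queries for DFAs. Proposition 1 and the use of many short locks go back to this line of work. Those lower bounds are information-theoretic, so in our setting such arguments cannot give more than $O(kn\log n)$.

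Kearns and Valiant [15] established the cryptographic hardness of learning DFAs from random examples, and Daniely and Vardi [9] obtained such hardness from local generators. The idea of using cryptography to make membership queries useless is due to Angluin and Kharitonov [3]. They show that classes such as NFAs and intersections of DFAs are not efficiently predictable at all. Decatur et al. [10] constructed classes that are efficiently learnable, but only with many more examples than an unbounded learner needs. Theorem 2 is a gap of this kind for equivalence queries, with a matching upper bound.

Our iterated generator is a variant of the tree construction of Goldreich, Goldwasser, and Micali [12]. Computing in occupied memory comes from Buhrman et al. [7]. Potechin [20] used a related idea to amortize the size of branching programs over many copies of one function. In our construction, the copies must instead produce jointly pseudorandom outputs under one shared program.

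## 8 Discussion and future work

Without a time bound, a known component can be removed entirely from the number of equivalence queries. We have shown that, under Assumption 2, it saves an efficient learner only a constant factor in the worst case. Giving up minimality therefore does not make the guarantee of [1] attainable in polynomial time.

One gap remains. For a binary interface, our bound is tight in terms of $\|C\|$. In terms of $m$ and $n$, it places the answer between $mn/\log^2(mn)$ and $mn/\log(mn)$. The head needs $\Theta(\log n)$ letters to transmit an element of $Y$. We can amortize this cost over $w$ key bits, but only by giving up a factor $2^{O(w)}$ in the number of threads.

Theorem 2 also assumes that $m$ is polynomial in $n$. Some restriction is necessary: once $m\ge(2n)^{kn}$, an efficient learner has time to enumerate all tails. It would be interesting to know where between these two regimes the known machine starts to help, and which structural properties of $A$ make it help earlier.
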